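# Growing along Inverse Scale Spaces Finds the Minimal Architecture of Generic Deep Gated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu et al. proposed to widen a layer whenever the structural parameter of their algorithm, DessiLBI, has selected most of its channels. We analyze a version of this rule with one small spare channel per layer, a balancing penalty, and a random perturbation at each growth step. The networks are deep gated networks on an arbitrary given tree, in which every layer reads its own input.

Take linear gates, independent inputs, almost any teacher network and sufficiently many noisy samples. Then, with high probability, growth from the empty network stops by itself with exactly the minimal width in every layer. It never holds more than one extra channel per layer, and the predictor converges to the least squares estimator for the true architecture. For mildly saturating tanh gates and a fixed generic teacher embedded in Gaussian inputs of dimension $q$ per layer, $O(q\log q)$ samples with bounded noise suffice to find the exact widths. For linear gates with analytic features, growth also recovers every representable target under every input density, given exponentially many noiseless samples, though it may then add redundant channels.

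All results need hyperparameters in ranges that depend on the problem. No bound on running time is claimed.

## 1 Introduction

Compact networks are usually obtained by training a large network and discarding most of it [2]. This backward selection pays the full cost of over-parameterization. The cost is accepted because a narrow network may stall at a poor critical point, and because the right widths are not known in advance.

Fu et al. [1] proposed forward selection as an alternative. Their algorithm, DessiLBI, couples the weights $W$ to a sparse parameter $\Gamma$ that follows an inverse scale space. Training starts from a narrow network, and a layer is widened when the support of $\Gamma$ nearly fills it. Their experiments produce compact and accurate models. Their theorem concerns a fixed architecture and gives convergence to a critical point.

Much more is known in linear regression. Under an irrepresentable condition, the inverse scale space path finds the true support and the oracle estimator on it [4]. Can forward selection do the same for a deep network?

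Three things could go wrong. Growth could stop at a spurious critical point. A layer could widen to compensate for another layer that is still too narrow. Noise could keep the network growing indefinitely. We exclude all three for a class of networks of arbitrary depth.

**Detecting missing channels.** At a critical point of a network that is too narrow, a matrix $G_v$ measures the benefit of one more channel in layer $v$. For independent inputs we factor this matrix exactly. It vanishes once layer $v$ has reached the teacher's width, however narrow the other layers are. For generic teachers it is nonzero in every layer that needs a channel and can use one.

**Selecting them.** An unselected channel of DessiLBI feels weight decay of strength $1/\nu$. It grows when $\|G_v\|$ is well above this level, and it decays when $G_v$ contains only noise. After selection, $\Gamma$ catches up with $W$ and the decay disappears. Noise is thus rejected without biasing the retained channels.

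**Contributions.**

1. A landscape condition under which our version of the rule stops at the target, or near it if the loss is perturbed (Theorem 1).
2. Exact recovery of all widths, and the oracle estimator, for generic teachers with linear gates and independent inputs (Theorem 2).
3. Exact widths from a nearly linear number of Gaussian samples, for a fixed generic teacher with mildly saturating gates (Theorem 3).
4. Recovery of the target without genericity or independence, for analytic features and a large noiseless sample (Theorem 4).

## 2 Related Works

### 2.1 Inverse Scale Spaces

**Inverse scale space methods** originate in imaging [3]. Their model selection theory covers convex losses [4], [5]. For nonconvex losses, [1] and [6] prove convergence to critical points, and we reuse their descent inequality. Bungert et al. [7] apply Bregman iterations to architecture search experimentally.

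### 2.2 Growing Networks

**Adding a zero unit to test optimality** is an established idea in low-rank optimization [8] and for homogeneous networks [9]. Gradient flow from small initialization can increase matrix rank in a similar way [10]. Matrices like $G_v$ guide the growth methods of [11] and [12]. The latter work reaches zero training error with as many added neurons as samples. Greedy rank increments for tensor networks appear in [13]. To our knowledge, no earlier result shows that a gradient-driven growth rule stops at the minimal width of every layer of a deep nonlinear network.

### 2.3 Tensor Networks

**With linear gates**, our networks are tree tensor networks with biases, a standard model in the theory of depth [14]. Lemma 1 adapts their known realization theory [15], [16]. Earlier work treats their implicit regularization [17], the Tucker landscape [18], and local convergence for tensor trains of known ranks [19]. Furman et al. [20] show that a benign landscape can coexist with worst-case hardness. Growth raises a different question: the ranks are unknown, and the network is too narrow to fit the data at all the intermediate stages.

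We borrow the balancing penalty from [21], a convexity argument from [22], and the use of dimension counts for generic landscapes from [23]. The sample bound uses uniform convergence as in [25]. Its near-linear form is related to the staircase mechanism of [24].

## 3 Gated Networks and Growing by DessiLBI

### 3.1 Gated Networks

Fix a rooted tree and call its vertices *layers*. Layers other than the root are *hidden*, and $v^+$ is the parent of $v$. Layer $v$ reads its own input $x_v$ through linearly independent features $\phi_v=(1,\phi_{v,1},\dots,\phi_{v,q_v})$, with $q_v\ge1$.

Given widths $m_v\ge0$, with width one at the root, the *channels* of layer $v$ are

$$
h_{v,j}=\sum_I\sigma\big(\langle w_{v,I,j},\phi_v(x_v)\rangle\big)\prod_{c\text{ child of }v}h_{c,I_c},\qquad 1\le j\le m_v. \tag{1}
$$

Here $I=(I_c)$ with $0\le I_c\le m_c$, and $h_{c,0}=1$. In hidden layers the gate with $I=0$ has no bias. The root channel is the output $f_W$. Except in Theorem 3, gates are linear: $\sigma(t)=t$.

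On a chain, (1) is a recurrence whose transition matrix and offset depend on the current input, as in selective state space models [29], without weight sharing. The output is nonlinear in both inputs and weights, even for linear gates.

Let $\mathcal W_m$ be the weight space and $N_m$ its dimension. For $m\le m'$, we embed $\mathcal W_m$ in $\mathcal W_{m'}$ by padding with zeros. The profile $m+1$ adds one channel to each hidden layer, and sums over $v$ run over hidden layers.

A weight *touches* a channel if it is one of its incoming or outgoing weights. For odd $\sigma$, negating all weights that touch one hidden channel leaves $f_W$ unchanged. We call a function with this symmetry *even*.

### 3.2 Minimal Widths

Let $\mathcal F$ be the span of the entries of $\Phi=\bigotimes_v\phi_v$, the product being over all layers. Identify functions with their coefficient tensors, with the Euclidean norm.

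For hidden $v$, let $f^{(v)}$ be the following matrix of coefficients. Its rows are indexed by nonconstant products of features from the subtree at $v$. Its columns are indexed by all products of the remaining features. Put $\operatorname{rk}f=(\operatorname{rank}f^{(v)})_v$.

Collect the incoming weights of the channels of $v$ as columns of $W_v$, and their outgoing weights as columns of $O_v$. These matrices have

$$
a_v(m)=(q_v+1)\prod_{c\text{ child of }v}(m_c+1)-1,\qquad
b_v(m)=(q_{v^+}+1)\,m_{v^+}\prod_{c\text{ sibling of }v}(m_c+1)
$$

rows, respectively. The output is affine in $h_v$, so

$$
f_W^{(v)}=H_vK_v^\top,\qquad H_v=Z_vW_v,\qquad K_v=Y_vO_v, \tag{2}
$$

where the columns of $H_v$ are the functions $h_{v,j}$, and

$$
\operatorname{diag}(1,Z_v)=I\otimes\bigotimes_{c\text{ child}}\operatorname{diag}(1,H_c),\qquad
Y_v=I\otimes\bigotimes_{c\text{ sibling}}\operatorname{diag}(1,H_c)\otimes K_{v^+}. \tag{3}
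$$

At the root, $K_v=1$, $Z_v$ is the whole first Kronecker product, and $f_W=Z_vW_v$.

By (2), every realization of $f$ has widths at least $\operatorname{rk}f$. Lemma 1 shows that these bounds are attained simultaneously, so the minimal architecture is well defined. Call $W\in\mathcal W_s$ *minimal* if $\operatorname{rk}f_W=s$. Call $s$ *admissible* if $s_v\le\min\{a_v(s),b_v(s)\}$ for every hidden $v$.

### 3.3 The Growth Rule

Let $\hat L(W)=\frac1{2n}\sum_i(y^i-f_W(x^i))^2$ and

$$
\hat E=\hat L+B,\qquad B=\tfrac14\sum_v\|\mu_v\|_F^2,\qquad \mu_v=W_v^\top W_v-O_v^\top O_v .
$$

Weights with $B=0$ are *balanced*. For linear gates, $B$ controls scale without changing the optimal predictor.

Write $\beta=\kappa\alpha$ and $U=\kappa V$ in the notation of [1]. Let $S$ be entrywise soft thresholding at $\kappa\lambda$. Then DessiLBI with the Lasso penalty is

$$
\begin{aligned}
W_{k+1}&=W_k-\beta\nabla\hat E(W_k)-\tfrac\beta\nu(W_k-\Gamma_k),\\
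U_{k+1}&=U_k+\tfrac\beta\nu(W_k-\Gamma_k),\qquad \Gamma_k=S(U_k).
\end{aligned} \tag{4}
$$

Each hidden layer holds $m_v$ *established* channels and one *spare*. The *core* consists of the weights that touch no spare. A spare becomes *selected* the first time $\Gamma$ is nonzero at a weight touching it.

**Growth rule.** Every $J$ iterations, make each selected spare established and give its layer a new spare. If any layer grows, an *event* occurs:

- The vector of newly created entries of $(W,U)$ is drawn uniformly from the ball of radius $\epsilon$.
- The core entries of $(W,U)$ receive an independent uniform perturbation from the ball of radius $\eta$.

The run begins with all hidden $m_v=0$, a zero core, and one event.

This is the support-ratio rule of [1] with threshold close to one and increments of one channel. It differs from their implementation in using full gradients, first entry into the support, small new weights, the core perturbation and the penalty $B$.

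## 4 Global Convergence of Network Growing

Fix $f^*\in\mathcal F$ and a positive definite matrix $\Sigma$. The reference losses are

$$
L(W)=\tfrac12\langle f_W-f^*,\Sigma(f_W-f^*)\rangle,\qquad E=L+B.
$$

Adding a channel to layer $v$, with incoming weights $u$ and outgoing weights $o$, adds $(Z_vu)\otimes(Y_vo)$ to the output. To second order, $L$ changes by $-u^\top G_vo$, where

$$
G_v=Z_v^\top\big(\Sigma(f^*-f_W)\big)^{(v)}Y_v. \tag{5}
$$

A minimal critical point of $L$ is *nondegenerate* if $\ker\nabla^2L(W)=\ker \mathrm df_W$. Given a profile $R$, layer $v$ is *open at $s$* if

$$
s_v<\min\{R_v,\ a_v(s),\ b_v(s)\}.
$$

**Assumption 1.** There is an admissible $R\ge\operatorname{rk}f^*$ such that every minimal critical point $W\in\mathcal W_s$ of $L$, with $s\le R$ and $f_W\ne f^*$, satisfies:

- (a) $W$ is nondegenerate;
- (b) $s\ne R$;
- (c) $G_v\ne0$ if and only if $v$ is open at $s$.

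**Remark 1.** The algorithm is not given $R$. The assumption allows spurious local minima at every width that is too small. We verify it in each application.

A *$(\delta,\rho)$-perturbation* of $L$ is an even, real analytic function on $\mathcal W_{R+1}$ whose gradient and Hessian are within $\delta$ of those of $L$ for $\|W\|\le\rho$.

**Theorem 1 (Global convergence of growing).** *Suppose Assumption 1 holds. There is $\nu_0$ such that each $\nu\ge\nu_0$ admits $\bar\rho,\beta_0>0$, and each $\beta\le\beta_0$ and $\omega>0$ then admit $\delta_0>0$, with the following property.*

*Let $\hat L$ be a $(\delta_0,\bar\rho)$-perturbation of $L$. Let $J\ge1$, $\eta\in(0,1]$ and $p\in(0,\frac12]$. There are $\lambda_0,c_0>0$ such that, for $0<\lambda\le\lambda_0$ and $0<\epsilon\le c_0\lambda$, with probability at least $1-p$:*

- *(a) The established widths always satisfy $m\le R$. In particular, growth stops.*
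- *(b) After the last event, $\Gamma_k$ vanishes on the spares and $W_k-\Gamma_k\to0$. The iterates are bounded. Every limit point of $W_k$ is a critical point of $\hat E$ within distance $\omega$ of a balanced realization of $f^*$ in $\mathcal W_m$.*

## 5 Applications

Throughout this section, $J\ge1$, $\eta\in(0,1]$ and $p\in(0,\frac12]$ are arbitrary, and the samples are i.i.d.

### 5.1 Exact Architecture and the Oracle Estimator

**Theorem 2.** *Let the inputs $x_v$ be independent, with orthonormal features, and let $r$ be admissible. Let $y=f_A(x)+e$, where $e$ is independent of $x$, with mean zero and finite variance $\varsigma^2$. For Lebesgue almost every $A\in\mathcal W_r$ the following holds.*

*Choose in turn $\nu$ large, $\beta$ small, $n$ large, and $\lambda$ and $\epsilon/\lambda$ small. The thresholds are nonrandom and may depend on the problem, on $J,\eta,p$, and on earlier choices. Then, with probability at least $1-p$:*

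- *(a) Layer $v$ never holds more than $r_v+1$ channels, and growth stops at $m=r=\operatorname{rk}f_A$. For all large $k$, the support of $\Gamma_k$ touches exactly $r_v$ channels of each hidden layer $v$.*
- *(b) $f_{W_k}$ converges to $\hat f$, the unique least squares fit among networks of widths $r$.*

*Moreover, $n\|\hat f-f_A\|^2$ converges in distribution to $\varsigma^2\chi^2_d$ as $n\to\infty$, where $d=N_r-\sum_vr_v^2$.*

Zero widths are allowed, so the rule also determines how much of the tree is needed. No early stopping is used.

### 5.2 High-Dimensional Inputs

Write $f^\sigma_W$ for the network with $\sigma(t)=M\tanh(t/M)$, and take $\phi_v=(1,x_v)$.

**Theorem 3.** *Fix a tree, an input dimension $q_0$, and admissible widths $r$ with all $r_v\le q_0$. For almost every $A\in\mathcal W_r$ and every $\omega>0$, choose in turn $\nu$ large, $\beta$ small and $M$ large. There is then a constant $C$ such that the following holds for every $q\ge q_0$.*

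*Let the $x_v\sim N(0,I_q)$ be independent, and let*

$$
y=f^\sigma_A\big((\Theta_v^\top x_v)_v\big)+e .
$$

*Here the $\Theta_v$ are unknown $q\times q_0$ matrices with orthonormal columns, and $e$ is independent of $x$, centered, with $|e|\le1$. Grow a network with the same gate function $\sigma$ on*

$$
n\ge Cq\log(q/p)
$$

*samples, with $\lambda$ and $\epsilon/\lambda$ below nonrandom thresholds that may depend on $q$ and $n$.*

*With probability at least $1-p$, layer $v$ never holds more than $r_v+1$ channels, and growth stops at $m=r$. These are the minimal widths of the teacher. Every limiting predictor is within $\omega$ of the teacher in $L^2$.*

The minimal network has order $q$ weights, so the sample size exceeds the number of weights by only a logarithmic factor. By comparison, $\dim\mathcal F$ is $q+1$ raised to the number of layers.

### 5.3 Arbitrary Targets and Correlated Inputs

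With $\Sigma=I$, Assumption 1 can fail for special targets. On a chain of three layers with $f^*=\phi_{1,1}\phi_{2,1}\phi_{3,1}$, the zero network is critical and every $G_v$ vanishes. A random sample from a density removes all such coincidences.

**Theorem 4.** *Let the features be real analytic on connected open domains, and let the inputs have any joint density. Let $f^*\in\mathcal F$ be arbitrary, $y=f^*(x)$, and $n\ge(\dim\mathcal F)^2$. For almost every sample the following holds.*

*Choose in turn $\nu$ large, $\beta$ small, and $\lambda$ and $\epsilon/\lambda$ small, with thresholds depending on the sample. With probability at least $1-p$, growth stops and $f_{W_k}\to f^*$. Every limit point satisfies $\operatorname{rank}W_v=\operatorname{rank}f^{*(v)}$ in all hidden layers.*

Here the final widths may exceed the minimal ones. The surplus can be removed from any limit point by rotating channels and deleting those that become zero.

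## 6 Conclusion

For generic deep gated networks with independent inputs, forward selection by DessiLBI recovers the exact architecture while carrying only one spare channel per layer. With linear gates it also returns the oracle estimator, which extends the central guarantee of the linear inverse scale space theory to a deep nonconvex model.

The results do not cover ReLU networks, shared weights or an unknown tree. We have not bounded the number of iterations, or the dependence of the constants on the teacher and the depth.

## Appendix A: Geometry of the Weight Space

The group $\mathcal G=\prod_vGL(m_v)$ changes the bases of the channels and preserves $f_W$. Its factor $g_v$ acts by $W_v\mapsto W_vg_v$ and $O_v\mapsto O_vg_v^{-\top}$.

For a tuple of matrices $\xi$, put $\hat\xi W=\frac{d}{dt}W\cdot e^{t\xi}|_{t=0}$. Let $\mathfrak gW$ be the space of these vectors. The orthogonal subgroup acts isometrically and also preserves $B$.

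### A.1 Minimal Realizations

**Lemma 1.**

- *(a) $W$ is minimal exactly when all hidden $W_v$ and $O_v$ have independent columns. In that case so do $H_v,K_v,Z_v,Y_v$. Minimal points exist in $\mathcal W_s$ exactly when $s$ is admissible, and then almost every point is minimal.*
- *(b) Every $f\in\mathcal F$ has a minimal realization. It is unique up to $\mathcal G$, which acts freely on minimal points.*
- *(c) At a minimal point, $\ker\mathrm df_W=\mathfrak gW$.*

*Proof.* (a) Necessity follows from (2). For sufficiency, apply (2) and (3) from the leaves upward for $Z_v,H_v$, then from the root downward for $Y_v,K_v$. Each $W_v$ and $O_v$ has freely varying entries, which gives the last assertion.

(b) Let the columns of $H_v$ be a basis of the column space of $f^{(v)}$. For each child $c$ of $v$, all slices of $f$ along the subtree at $c$ lie in the range of $\operatorname{diag}(1,H_c)$. Hence the columns of $f^{(v)}$ lie in the range of $Z_v$, and $H_v=Z_vW_v$ has a unique solution. The same holds for $f$ at the root. Conversely, in any minimal realization $H_v$ is such a basis, and these bases determine $W$.

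(c) If $\dot f=0$, then $\dot H_vK_v^\top+H_v\dot K_v^\top=0$, so $\dot H_v=H_v\xi_v$ for some $\xi_v$. After subtracting $\hat\xi W$, all $\dot H_v$ vanish. Then $\dot Z_v=0$ and $Z_v\dot W_v=0$ in every layer, so $\dot W=0$. ∎

By the inverse function theorem, every point near a minimal $W$ is $\mathcal G$-equivalent to a nearby point of $W+(\mathfrak gW)^\perp$. We call a small ball about $W$ in this affine space a *slice*. Nondegeneracy means that the Hessian on the slice is nonsingular.

### A.2 Balancing

**Lemma 2.** *Let $L$ be any strictly convex quadratic function of $f_W$, and let $E=L+B$.*

- *(a) The critical points of $E$ are the balanced critical points of $L$. At such a point, each negative eigenvalue of $\nabla^2L$ is an eigenvalue of $\nabla^2E$.*
- *(b) If $\operatorname{rk}f\le m$, the balanced realizations of $f$ in $\mathcal W_m$ form exactly one orthogonal orbit. It contains a minimal network padded with zeros.*
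- *(c) $E$ has bounded sublevel sets.*

*Proof.* For symmetric $\xi$, the operator $\hat\xi$ is symmetric and

$$
\langle W,\hat\xi W\rangle=\sum_v\langle\mu_v,\xi_v\rangle. \tag{6}
$$

(a) By (6), $\nabla B=\hat\mu W\in\mathfrak gW$, which is orthogonal to $\nabla L$. Also $\langle W,\nabla B\rangle=4B$. This gives the first claim. At a balanced critical point,

$$
\operatorname{range}\nabla^2B\subset\mathfrak gW\subset\ker\nabla^2L,
$$

which gives the second.

(b) A realization of least norm is balanced, by (6). In any balanced network, $\ker W_v=\ker O_v$. Rotate these kernels onto the last channels. All weights touching those channels then vanish, and what remains is minimal.

By Lemma 1 and polar decomposition, it remains to consider balanced $W$ and $W\cdot e^\xi$, with $\xi$ symmetric. The convex function $t\mapsto\|e^{t\hat\xi}W\|^2$ has zero derivative at $0$ and $1$. Its second derivative $4\|\hat\xi W\|^2$ at $0$ therefore vanishes, and the two points coincide.

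(c) Hidden channels have no constant term. Hence each coefficient of $f_W$ is homogeneous of positive degree in $W$. If $E$ stayed bounded along a sequence with $\|W\|\to\infty$, a limit of $W/\|W\|$ would be a nonzero balanced realization of $0$. This contradicts (b). ∎

### A.3 Critical Points

**Lemma 3.** *If $s\le m$ are distinct admissible profiles, some hidden $v$ has $s_v<\min\{m_v,a_v(s),b_v(s)\}$.*

*Proof.* Call $v$ deficient if $s_v<m_v$. Choose a deficient $v$ with least $s_v$, and among these one nearest the root.

Suppose $s_v=a_v(s)$. Since $a_v(m)\ge m_v>s_v$, some child $c$ is deficient. But $s_v\ge2s_c+1>s_c$, a contradiction.

Suppose $s_v=b_v(s)$. If $s_{v^+}=0$, then $s_v=0$, and $b_v(m)>0$ makes $v^+$ deficient. This contradicts the choice of $v$. If $s_{v^+}\ge1$, then $b_v(m)>b_v(s)$ makes the parent or a sibling $c$ deficient. But $s_v\ge2s_{v^+}$ and $s_v\ge2(s_c+1)$, again a contradiction. ∎

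From now on, an *orbit* without qualification is an orthogonal orbit. A critical orbit of $E$ in $\mathcal W_m$ is *stable* if its Hessian on $\mathcal W_m$ is positive semidefinite.

**Lemma 4.** *Under Assumption 1, let $m\le R$ be admissible. Then $E$ has finitely many critical orbits in $\mathcal W_m$. Each stable orbit $\mathcal O$ has these properties:*

- *(a) It consists of local minimizers in $\mathcal W_m$.*
- *(b) If $v$ is not open at $m$, then at points of $\mathcal O$ the block of the Hessian on $\mathcal W_{m+1}$ for the weights touching the spare of $v$ is positive semidefinite.*
- *(c) If $\mathcal O$ does not realize $f^*$, its Hessian on $\mathcal W_{m+1}$ has a negative eigenvalue.*

*Proof.* For each $s\le m$, the minimal critical points with $f_W\ne f^*$ form a semialgebraic set, which has finitely many components [28]. By nondegeneracy, $f_W$ is locally constant on it. Lemma 2 now gives finiteness.

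Padding preserves criticality, by evenness. If $\mathcal O$ realizes $f^*$, it minimizes $E$ at every larger width, and the claims follow.

Otherwise, let $s$ be its rank profile. If $s\ne m$, Lemma 3 gives an open layer containing a zero channel. Then (5) and Lemma 2(a) contradict stability. Thus $s=m$, and nondegeneracy gives (a).

Part (b) follows from $G_v=0$ and $\nabla^2B\succeq0$. Finally $m\ne R$, so Lemma 3 applied to $m\le R$ gives an open layer. Its spare yields (c). ∎

## Appendix B: Proof of Theorem 1

The main difficulty is that training may linger near a saddle where an established channel is redundant. An unnecessary spare could grow during that time. We bound the total duration of such passages independently of $\lambda$ and $\epsilon$.

### B.1 Choice of Constants

For $X=(W,U)$, put

$$
\bar E(X)=E(W)+\tfrac1{2\nu}\|W-U\|^2 .
$$

Let $\Psi=\mathrm{id}-\beta\nabla\bar E$ on $\mathcal W_m^2$. Define $\tilde E$ and $\hat\Psi$ in the same way from $\hat E$, normalized so that $\hat E(0)=E(0)$. Identify a critical point $W$ with $(W,W)$. Write $\mathbb B(\rho)$ for the closed ball of radius $\rho$ about zero.

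All choices below are made simultaneously for the finitely many admissible $m\le R$.

**(C1) Coupling.** Take a stable orbit that does not realize $f^*$. The spectrum of $\operatorname{diag}(\nabla^2E,0)$ on $\mathcal W_{m+1}^2$ is constant along it. By Lemma 4(c), its two lowest distinct eigenvalues have the form $-\gamma_1<-\gamma_2\le0$. Put $\gamma=\gamma_1-\gamma_2$. Choose $\nu_0\ge32/\gamma$ for all such orbits, and fix $\nu\ge\nu_0$.

**(C2) Radii and step size.** Put $\ell=1+\sum_vR_v$. Choose $\rho_0$ so that $\mathbb B(\rho_0)$ contains all critical points. Recursively, let $\mathcal E_i$ be the maximum of $\bar E$ on $\mathbb B(\rho_i+2)$, and choose $\rho_{i+1}$ with

$$
\{\bar E\le\mathcal E_i+1\}\subset\mathbb B(\rho_{i+1}-1).
$$

Set $\bar\rho=\rho_\ell+1$ and $\Lambda=1+\max\|\nabla^2E\|$, the maximum being over $\mathbb B(\bar\rho)\subset\mathcal W_{R+1}$. Choose $\beta_0$ with

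$$
\beta_0(\Lambda+2/\nu)\le\tfrac12,\qquad \beta_0\Big(1+\max_{\mathbb B(\bar\rho)}\|\nabla\bar E\|\Big)\le1 .
$$

**(C3) Neighborhoods.** Choose $\zeta\le\min\{\omega,\frac12\}$ so that $\nabla^2E$ changes by at most $1/(4\nu)$ over distance $2\zeta$ in that ball.

**(C4) Traps.** By Lemma 4, we may shrink $\zeta$ so that the following holds for each stable orbit $\mathcal O$. Within distance $\zeta$ of $\mathcal O$, every point outside $\mathcal O$ is noncritical and has larger $\bar E$. Define the *trap*

$$
\mathcal D=\{X:\operatorname{dist}(X,\mathcal O)\le\zeta,\ \bar E(X)\le\bar E(\mathcal O)+t\}.
$$

As $t\downarrow0$, this compact set shrinks to $\mathcal O$. Since $\Psi$ strictly decreases $\bar E$ at noncritical points, $\Psi(\mathcal D)$ lies in the interior of $\mathcal D$ for small $t$. Fix such a $t$. Choose $\delta_1\in(0,1]$ so that every point within $3\delta_1$ of $\Psi(\mathcal D)$ belongs to $\mathcal D$.

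**(C5) Tolerance.** Choose $\delta_0\le\min\{\delta_1,\frac1{4\nu},\frac1{4\bar\rho}\}$ so that, for $W\in\mathcal W_m\cap\mathbb B(\bar\rho)$, the inequalities

$$
\|\nabla E(W)\|\le\delta_0,\qquad \nabla^2E(W)\succeq-\delta_0I\ \text{ on }\mathcal W_m
$$

place $(W,W)$ within $\delta_1$ of a stable orbit. This is possible by compactness.

### B.2 Settling Property

**Lemma 5.** *There is an integer $T$, independent of $\lambda$ and $\epsilon$, with the following property. Let $m\le R$ be admissible and $i<\ell$. Let $X_0$ be any point of $\mathbb B(\rho_i+1)\subset\mathcal W_m^2$ plus a uniform vector in $\mathbb B(\eta)$. With probability at least $1-p/\ell$, every sequence starting at $X_0$ and satisfying*

$$
\|X_{k+1}-\hat\Psi(X_k)\|\le2^{-T}\delta_1 \tag{7}
$$

*stays in $\mathbb B(\rho_{i+1})$, and lies in a single trap for all $k\ge T$.*

*Proof.* On $\mathbb B(\bar\rho)$ we have $|\tilde E-\bar E|\le\frac14$. Hence the open set

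$$
\Omega=\{\|X\|<\bar\rho,\ \tilde E(X)<\mathcal E_i+\tfrac12\}
$$

contains $\mathbb B(\rho_i+2)$ and lies in $\mathbb B(\rho_{i+1}-1)$. By (C2), $\hat\Psi$ maps $\Omega$ into itself and has nonsingular derivative there.

We use two published facts.

- A bounded gradient descent sequence on a real analytic function converges to a critical point, if the constant step is below the reciprocal Lipschitz constant of the gradient [26].
- For a $C^1$ self-map of a manifold with everywhere nonsingular derivative, the starting points that converge to a fixed point with an eigenvalue of modulus greater than one form a null set [27].

Thus almost every $\hat\Psi$-trajectory in $\Omega$ converges to some $(W,W)$ with $\nabla\hat E(W)=0$ and $\nabla^2\hat E(W)\succeq0$ on $\mathcal W_m$. By (C4) and (C5), this limit is interior to a trap. Since $\|\hat\Psi-\Psi\|\le\delta_1$, each trap contains the $2\delta_1$-neighborhood of its image under $\hat\Psi$.

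The sets of points in $\mathbb B(\rho_i+2)$ whose $(T-1)$-st iterate lies in no trap therefore decrease to a null set. Choose $T$ so that their volume is at most $(p/\ell)\operatorname{vol}\mathbb B(\eta)$, for all $m$ and $i$.

Take any other starting point. Since $\hat\Psi$ is $2$-Lipschitz, a sequence satisfying (7) stays within $\delta_1$ of the exact trajectory through time $T$. It is then in a trap, which it cannot leave. Norms within a trap differ by at most $2\zeta\le1$, so that trap lies in $\mathbb B(\rho_{i+1})$. ∎

Call an event *good* if its perturbation has the property in Lemma 5.

### B.3 No False Selection

Number the events from $0$. We prove the following by induction on time, for as long as all events are good:

1. $m$ is admissible and $m\le R$.
2. The entries of $(W,U)$ outside the core have norm at most $C_1\lambda$.
3. After event $i$, the core satisfies (7) and the conclusion of Lemma 5.
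4. The spare of a layer that is not open at $m$ is unselected.

The constants $C_j$ below do not depend on $\lambda$ or $\epsilon$. Take $\epsilon<\min\{\lambda,\kappa\lambda\}$ and $C_1\lambda\le\zeta$. Then the induction hypothesis keeps all earlier weights in $\mathbb B(\bar\rho)$.

Let $(w_v,u_v)$ be the entries of $(W,U)$ touching the spare of $v$. By evenness,

$$
\nabla_{w_v}\hat E=\mathsf A_vw_v,\qquad \mathsf A_v=\int_0^1\nabla^2_{w_vw_v}\hat E(\,\cdot\,,tw_v)\,dt,\qquad \|\mathsf A_v\|\le\Lambda .
$$

So one iteration at most doubles $\|(w_v,u_v)\|$. While the spare is unselected,

$$
w_v\leftarrow\big(I-\beta\mathsf A_v-\tfrac\beta\nu I\big)w_v,\qquad u_v\leftarrow u_v+\tfrac\beta\nu w_v, \tag{8}
$$

with both right sides evaluated at the current iterate.

**Item 2.** If the spare is unselected at times $k$ and $k+1$, all entries of $u_v$ are at most $\kappa\lambda$ in absolute value at both times. By (8), the entries of $w_v$ at time $k$ are at most $2\kappa\lambda\nu/\beta$.

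Every moment in the life of a spare comes at most $J+1$ steps after such a time $k$, or after its creation. Each of the at most $\ell$ events adds entries of norm at most $\epsilon$. The doubling bound gives item 2.

**Item 3.** Entrywise, $|S(U)-U|\le\kappa\lambda$. The spares change the core gradient by at most $\Lambda C_1\lambda$. Hence the core update differs from $\hat\Psi$ by at most $C_2\lambda$, which gives (7) for small $\lambda_0$. Just before perturbation $i$, the enlarged core has norm at most $\rho_i+C_1\lambda\le\rho_i+1$. So Lemma 5 applies.

**Item 4.** Suppose $v$ is not open now. Since its spare was created, $m_v$ has been constant, while $a_v(m)$ and $b_v(m)$ have not decreased. So $v$ has not been open at any time during that period.

Whenever the core is in a trap, Lemma 4(b), (C3) and (C5) give $\mathsf A_v\succeq-I/(2\nu)$. Then (8) contracts $w_v$ by the factor $1-\beta/(2\nu)$. There are at most $\ell T$ other steps, and at most $\ell$ additions of norm at most $\epsilon$. Summing over the life of the spare so far,

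$$
\sum_k\|w_{v,k}\|\le\ell\,2^{\ell T}\Big(\ell T+\frac{2\nu}\beta\Big)\epsilon .
$$

Thus $\|u_v\|\le C_3\epsilon$ at the next step as well. Choosing $c_0<\kappa/C_3$ keeps the spare unselected.

**Item 1.** Only open layers grow. Since $a_v$ and $b_v$ are nondecreasing, adding one channel to any set of open layers preserves admissibility and the bound $m\le R$.

This closes the induction. There are at most $\ell$ events, and each is good with conditional probability at least $1-p/\ell$. Part (a) follows.

### B.4 Descent after the Last Event

After the last event no spare is selected, and (4) runs on a fixed architecture with bounded iterates. Soft thresholding satisfies $\langle\Delta U,\Delta\Gamma\rangle\ge\|\Delta\Gamma\|^2$. The descent lemma and (C2) therefore give

$$
\tilde E(W_{k+1},\Gamma_{k+1})\le\tilde E(W_k,\Gamma_k)-\tfrac1{2\beta}\big(\|\Delta W_k\|^2+\|\Delta\Gamma_k\|^2\big).
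$$

Hence $\Delta W_k\to0$ and $\Delta\Gamma_k\to0$. For every fixed $j$,

$$
j\,(W_k-\Gamma_k)=\tfrac\nu\beta(U_{k+j}-U_k)+o(1).
$$

Since $U_k$ is bounded and $j$ is arbitrary, $W_k-\Gamma_k\to0$. It follows that $\Delta U_k\to0$, that $\nabla\hat E(W_k)\to0$, and that the spare weights tend to zero.

It remains to show that the final trap almost surely belongs to the orbit realizing $f^*$.

### B.5 No Premature Stopping

Fix a stable orbit $\mathcal O$ that does not realize $f^*$, with $\gamma_1,\gamma_2,\gamma$ as in (C1). Let $F$ be the full map (4) on $\mathcal W_{m+1}^2$. It is not smooth, so we give a direct cone argument.

Put $\mathsf H(W)=\operatorname{diag}(\nabla^2\hat E(W),0)$. Within distance $2\zeta$ of $\mathcal O$, its eigenvalues are within $\gamma/8$ of those in (C1). The spectral projector $\Pi(W)$ for the eigenvalues near $-\gamma_1$ is uniformly continuous there.

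The coupling term in (4) is $(2\beta/\nu)$-Lipschitz, and $2/\nu\le\gamma/16$. So there is $\theta>0$ such that, for states in this neighborhood with $d=X'-X$ and $\|d\|\le\theta$,

$$
F(X')-F(X)=(I-\beta\mathsf H(W))d+\beta z,\qquad \|z\|\le\tfrac\gamma8\|d\|. \tag{9}
$$

Choose $0<\theta'\le\beta\gamma\theta/16$ so that $\Pi$ changes by at most $\beta\gamma/64$ over distance $\theta'$. Let $\mathcal Z$ be the closed set of states whose forward trajectory keeps $W$ within $2\zeta$ of $\mathcal O$ and has all steps of length at most $\theta'$.

**The set $\mathcal Z$ is null.** Take $X,X'\in\mathcal Z$ at distance at most $\theta$. Let $d_k$ be the difference of their trajectories, and put

$$
\psi_k=\|\Pi(W_k)d_k\|-\|(I-\Pi(W_k))d_k\| .
$$

On the range of $\Pi$, the matrix $I-\beta\mathsf H$ expands by at least $1+\beta(\gamma_1-\gamma/8)$. On its kernel, the norm is at most $1+\beta(\gamma_2+\gamma/8)$.

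Also $\|d_{k+1}\|\le2\|d_k\|$. While $\|d_k\|\le\theta$, the error in (9) and the change of projector therefore alter each term of $\psi_{k+1}$ by at most $\frac5{32}\beta\gamma\|d_k\|$. Since $\frac18+\frac5{16}<\frac12$, we obtain

$$
\psi_{k+1}\ge\Big(1+\beta\,\frac{\gamma_1+\gamma_2}2\Big)\psi_k .
$$

If $\psi_0>0$, there is thus a time with $\psi_k>0$ and $\theta/2<\|d_k\|\le\theta$. At that time $\|\Pi(W_k)d_k\|\ge\|d_k\|/2$, and (9) gives

$$
\|d_{k+1}-d_k\|\ge\beta\gamma\Big(\frac7{16}-\frac18\Big)\|d_k\|>2\theta' .
$$

This contradicts the definition of $\mathcal Z$. Hence $\psi_0\le0$, so $\mathcal Z$ locally misses an open cone at each of its points. By the Lebesgue density theorem, it is null.

**The run almost surely avoids $\mathcal Z$.** On $\{\|W\|\le\bar\rho\}$, the map $F-\mathrm{id}$ is $\frac12$-Lipschitz. So $F$ is bi-Lipschitz there and preserves absolute continuity of measures. Restricting a measure, appending independent coordinates with a density, and adding an independent perturbation also preserve absolute continuity.

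There are countably many histories of event times and growing layers. For each history, the law of the state at any time, restricted to runs that have stayed in this region, is absolutely continuous. So the state almost surely never lies in $\mathcal Z$.

By B.4, a good run ending in the trap of $\mathcal O$ would eventually lie in $\mathcal Z$. There are finitely many such orbits, so the final orbit almost surely realizes $f^*$. Since $\zeta\le\omega$, part (b) follows. ∎

**Remark 2.** The thresholds $\lambda_0,c_0$ depend on $\hat L$ only through $T$, and any larger $T$ also works. For random data, the least $T$ meeting the volume bound in Lemma 5 is measurable. Replacing it by a high quantile gives nonrandom thresholds, at an arbitrarily small cost in probability.

## Appendix C: Proof of Theorem 2

### C.1 Normal Form at a Critical Point

Here $\Sigma=I$ and $f^*=f_A$. We verify Assumption 1 with $R=r$. Stars denote the teacher's matrices in (2), and $\dagger$ denotes the pseudoinverse.

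Let $W\in\mathcal W_s$ be a minimal critical point. For hidden $v$, put

$$
P_v=H_v^\dagger H_v^*,\qquad Q_v=K_v^\dagger K_v^* .
$$

Stationarity in $W_v$ reads $Z_v^\top(f^*-f_W)^{(v)}K_v=0$, or equivalently

$$
Z_v^\dagger H_v^*Q_v^\top=W_v. \tag{10}
$$

At the root it reads $Z_v^\dagger f^*=W_v$. Multiplying (10) by $H_v^\dagger Z_v$ gives $P_vQ_v^\top=I$.

Change the teacher's basis in layer $v$ by the invertible matrix $g_v$ whose columns are those of $Q_v^\top$, followed by any basis of $\ker P_v$. There are $(r_v-s_v)^2$ degrees of freedom in this choice. Afterwards,

$$
P_v=Q_v=[\,I\ \ 0\,]. \tag{11}
$$

Call the channel indices $0,1,\dots,s_v$ *old*. By (3) and (11), the matrices $Z_v^\dagger Z_v^*$ and $Y_v^\dagger Y_v^*$ select the rows whose channel indices are all old. So (10) and its root version say that the all-old block of the teacher is exactly $W$. Consequently,

$$
Z_v^\dagger H_v^*=[\,W_v\ \ C_v\,],\qquad Y_v^\dagger K_v^*=[\,O_v\ \ D_v\,].
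$$

The blocks $C_v,D_v$ have $r_v-s_v$ columns. They consist of the teacher's weights with exactly one index that is not old, and they are pairwise disjoint. Equation (11) gives

$$
H_v^\top Z_vC_v=0,\qquad K_v^\top Y_vD_v=0. \tag{12}
$$

Substitution into (5) gives the factorization

$$
G_v=(Z_v^\top Z_v)\,C_vD_v^\top\,(Y_v^\top Y_v). \tag{13}
$$

By (12), the columns of $C_v$ and $D_v$ lie in spaces of dimensions $a_v(s)-s_v$ and $b_v(s)-s_v$. Hence $G_v=0$ whenever $v$ is not open. If $s=r$, the transformed teacher equals $W$, so $f_W=f^*$. Both conclusions hold for every teacher.

### C.2 Generic Teachers

Fix an admissible $s\le r$. For minimal $W\in\mathcal W_s$, let $\mathcal A(W)$ be the affine space of teachers that have all-old block $W$ and satisfy (12). The constraints are independent, so

$$
\dim\mathcal A(W)=N_r-N_s-2\sum_vs_v(r_v-s_v).
$$

Consider the following polynomials on $\mathcal A(W)$.

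- For open $v$, the polynomial $\|C_vD_v^\top\|_F^2$ is not identically zero. Both matrices can have a nonzero first column and all other columns zero.
- The determinant of $\nabla^2L(W)$ compressed to $(\mathfrak gW)^\perp$ is not identically zero. Indeed, $\mathcal A(W)$ contains $W$ padded with zeros. For that teacher the Hessian is $\mathrm df_W^\top\mathrm df_W$, and Lemma 1(c) applies.

Call $(W,A)$ *bad* if $W$ is minimal and critical for $f_A$, and is either degenerate or has $G_v=0$ at an open layer. Consider the semialgebraic set of triples $(W,A,g)$ such that $(W,A)$ is bad and $A\cdot g$ satisfies (11).

Such a triple is determined by $W$, $g$ and $A\cdot g$. The last lies in a proper algebraic subset of $\mathcal A(W)$. So the set of triples has dimension strictly less than

$$
N_s+\dim\mathcal A(W)+\sum_vr_v^2=N_r+\sum_vs_v^2+\sum_v(r_v-s_v)^2 .
$$

Every nonempty fiber over $A$ has dimension at least $\sum_vs_v^2+\sum_v(r_v-s_v)^2$. This is because $W$ can move along its free $\mathcal G$-orbit, and the bases of $\ker P_v$ are arbitrary.

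By the fiber dimension theorem [28], teachers in bad pairs form a set of dimension less than $N_r$. There are finitely many $s$. Thus almost every $A$ satisfies Assumption 1, and it is minimal by Lemma 1.

### C.3 The Estimator

Put $\hat\Sigma=\frac1n\sum_i\Phi(x^i)\Phi(x^i)^\top$ and $\bar e=\frac1n\sum_ie^i\Phi(x^i)$. Up to a constant,

$$
\hat L=\tfrac12\langle f_W-f^*,\hat\Sigma(f_W-f^*)\rangle-\langle\bar e,f_W-f^*\rangle .
$$

By the law of large numbers, $(\hat\Sigma,\bar e)\to(I,0)$. So Theorem 1 and Remark 2 apply with probability as close to one as desired.

The final widths satisfy $m\le r$ and can realize $f^*$, so $m=r$. On the balanced orbit of $f^*$, every $W_v$ has full column rank. For small $\omega$, all established channels therefore stay bounded away from zero in the limit. Since $W_k-\Gamma_k\to0$, part (a) follows.

Let $W^*$ be a point of that orbit. Then $L$ is strongly convex on a slice at $W^*$, and so is $\hat L$ when $(\hat\Sigma,\bar e)$ is near $(I,0)$. For small $\omega$, all critical points of $\hat L$ within $\omega$ of the orbit consequently realize one function.

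By Lemma 2, least squares fits exist in $\mathcal W_r$ and have balanced realizations. Comparing their loss with that of $f^*$ shows that they tend to $f^*$. Since $E$ has bounded sublevel sets, their balanced realizations approach the orbit $\{E=0\}$. So the one function above is the unique fit $\hat f$, which proves (b).

Finally, apply the implicit function theorem on the slice. The fit $\hat f$ is smooth in $(\hat\Sigma,\bar e)$ and equals $f^*$ when $\bar e=0$. Its derivative in $\bar e$ at $(I,0)$ is the orthogonal projector onto the range of $\mathrm df_{W^*}$, which has dimension $d$. Since $\sqrt n\,\bar e$ converges in distribution to $N(0,\varsigma^2I)$, the $\chi^2$ limit follows. ∎

## Appendix D: Proof of Theorem 3

Let $f^*$ be the embedded teacher with linear gates, and let $L$ be its reference loss with $\Sigma=I$. Rotating the coordinates of each input acts isometrically on the weights and preserves $B$. In studying $E$, we may therefore assume that only the first $q_0$ coordinates of each input are relevant.

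**Assumption 1 holds for every $q$.** Take $A$ generic as in C.2 for dimension $q_0$. Since $r_v\le q_0$, layer $v$ is open exactly when $s_v<r_v$ and $s_{v^+}\ge1$. Neither this condition nor admissibility of $s\le r$ depends on $q$.

By (10), a minimal critical point has zero weights on irrelevant coordinates. It is thus a critical point of the problem in dimension $q_0$, and its $G_v$ changes only by zero padding.

Reflecting the irrelevant coordinates of one layer shows that their weights form a separate block of the Hessian. Since $f_W$ is affine in $W_v$, this block is the form $\dot W_v\mapsto\|Z_v\dot W_vK_v^\top\|_F^2$, which is positive definite. So nondegeneracy persists.

**The constants do not depend on $q$.** Let $n_g$ be the number of gates at widths $r+1$, and put $q_1=q_0+4n_g$. Suppose $q>q_1$.

Orthogonal maps of the irrelevant coordinates preserve $E$ and fix all its critical points. They can carry any four weight vectors into the subspace belonging to dimension $q_1$. This subspace is the fixed space of a group of reflections preserving $E$. At each of its points, it therefore contains the gradient and is invariant under the Hessian.

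It follows that the sets of eigenvalues in (C1) are the same for $q$ and $q_1$. Each bound or inclusion required in (C2)–(C5) involves at most four weight vectors, so it transfers from $q_1$ to $q$. Only finitely many $q\le q_1$ remain. Thus $\nu_0,\bar\rho,\beta_0,\delta_0$ can be chosen independently of $q$.

**Saturation is a small perturbation.** For $M\ge1$,

$$
|\sigma(t)-t|+|\sigma'(t)-1|+|\sigma''(t)|\le 4(1+|t|^3)/M^2 .
$$

For $\|W\|\le\bar\rho$, every gate argument is Gaussian with bounded mean and variance. The same holds for its derivative along a unit direction. The number of gates is fixed.

By Hölder's inequality, $\mathbb E\hat L$ has gradient and Hessian within $O(M^{-2})$ of those of $L$, uniformly in $q$. Likewise $\|f_W^\sigma-f_W\|_{L^2}=O(M^{-2})$, and the same holds for the teacher. Fix $M$ so that the errors in the gradient and Hessian are at most $\delta_0/2$.

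**Sampling is a small perturbation.** The loss of one sample is a function of the gate arguments with bounded derivatives up to order three. Its first two derivatives along a unit direction are therefore subexponential, with norms independent of $q$. By Bernstein's inequality, their averages deviate from their means by more than $\delta_0/8$ with probability at most $2e^{-cn}$ each.

The gradient and Hessian of $\hat L$ have Lipschitz constants at most a constant times $\frac1n\sum_i(1+\|x^i\|^3)$. By Markov's inequality, this is $O(q^{3/2}/p)$ with probability at least $1-p/8$. The same order bounds those of $\mathbb E\hat L$.

Take a net of the weight ball with mesh a small multiple of $pq^{-3/2}$, and a $\frac14$-net of directions. Since $N_{r+1}=O(q)$, there are $\exp(O(q\log(q/p)))$ pairs. For $n\ge Cq\log(q/p)$, a union bound shows that $\hat L$ is a $(\delta_0,\bar\rho)$-perturbation with probability at least $1-p/4$.

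**Conclusion.** Apply Theorem 1 and Remark 2, each with failure probability $p/4$. As in C.3, growth stops at $m=r$. The map $W\mapsto f_W$ is Lipschitz into $L^2$ on the ball, uniformly in $q$. A sufficiently small accuracy parameter in Theorem 1, and large $M$, thus give the $L^2$ bound.

For any gate function, the output is affine in $h_v$. Subtract its conditional mean given the inputs outside the subtree at $v$. The resulting kernel between the two groups of inputs has rank at most $m_v$. For $f_A$ this rank is $r_v$. Rank is lower semicontinuous in $L^2$, so it is also $r_v$ for $f_A^\sigma$ when $M$ is large. Hence the widths $r$ are minimal. ∎

## Appendix E: Proof of Theorem 4

Let $R_v$ be the smaller of the two dimensions of $f^{(v)}$. This is the rank profile of a generic element of $\mathcal F$, so it is admissible. Let $\mathcal S$ be the span of the matrices $\Phi(x)\Phi(x)^\top$.

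For nonzero $f\in\mathcal F$, the map $\Sigma\mapsto\Sigma f$ sends $\mathcal S$ onto $\mathcal F$. Indeed, if $f'$ is orthogonal to its range, then $f'(x)f(x)\equiv0$. Analyticity forces $f'=0$.

We verify Assumption 1 for almost every positive definite $\Sigma\in\mathcal S$. Below, $W\in\mathcal W_s$ is minimal and $f_W\ne f^*$.

**(a)** On a small slice at $W$, the differential of the output is injective. The gradient of $L$ on the slice is therefore a surjective linear function of $\Sigma$. By parametric transversality, for almost every $\Sigma$ all critical points on the slice have nonsingular Hessian. Countably many slices meet all the $\mathcal G$-orbits under consideration.

**(b)** Functions of rank $R$ form an open set. By Lemma 1, $\mathrm df_W$ has constant rank on the minimal points of $\mathcal W_R$. By Sard's theorem it is surjective there. Criticality at $s=R$ thus forces $\Sigma(f^*-f_W)=0$, which is impossible.

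**(c)** Criticality gives $W_v^\top G_v=0$ and $G_vO_v=0$. Since $Z_v$ and $Y_v$ are injective, $\min\{a_v(s),b_v(s)\}\le R_v$. So if $v$ is not open, one of $W_v,O_v$ is square and invertible, and $G_v=0$.

If $v$ is open, choose nonzero $Z_vu$ orthogonal to the columns of $H_v$, and nonzero $Y_vo$ orthogonal to those of $K_v$. By (2), the tensor $(Z_vu)\otimes(Y_vo)$ is orthogonal to the range of $\mathrm df_W$. Some $\Sigma\in\mathcal S$ maps $f^*-f_W$ to this tensor. For that $\Sigma$, the point $W$ is critical and $G_v\ne0$.

For fixed $W$, criticality imposes $N_s-\sum_vs_v^2$ independent linear conditions on $\Sigma$. We have just shown that $G_v=0$ imposes at least one more. The pairs $(W,\Sigma)$ satisfying both therefore have dimension less than $\dim\mathcal S+\sum_vs_v^2$. Each nonempty fiber over $\Sigma$ contains a free $\mathcal G$-orbit. Hence the exceptional $\Sigma$ form a null set.

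**The sample avoids the exceptional set.** Include the singular matrices in that set. They are null because $\mathcal S$ contains a positive definite matrix. The exceptional set is invariant under nonzero scaling, so it is also null in the hyperplane $\mathcal S_1=\{\Sigma\in\mathcal S:\Sigma_{11}=1\}$, where the index $1$ denotes the constant feature.

The partial derivatives of $x\mapsto\Phi(x)\Phi(x)^\top$, taken over all $x$, span the directions of $\mathcal S_1$. To see this, note that a linear functional annihilating them is constant on these matrices, by connectedness. It is then a multiple of $\Sigma_{11}$ on $\mathcal S$.

Since $n\ge\dim\mathcal S$, the analytic map $(x^1,\dots,x^n)\mapsto\hat\Sigma\in\mathcal S_1$ is a submersion at some point, and hence almost everywhere. So $\hat\Sigma$ almost surely avoids the exceptional set.

Apply Theorem 1 with $\Sigma=\hat\Sigma$ and $\hat L=L$. Take $\omega$ smaller than the distance between any two distinct critical orbits of the same widths. Every limit point is then a balanced realization of $f^*$, and Lemma 2(b) gives the ranks. ∎

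## References

[1] Y. Fu, C. Liu, D. Li, Z. Zhong, X. Sun, J. Zeng, Y. Yao. Exploring structural sparsity of deep networks via inverse scale spaces. arXiv:1905.09449.

[2] J. Frankle, M. Carbin. The lottery ticket hypothesis: finding sparse, trainable neural networks. ICLR, 2019.

[3] M. Burger, G. Gilboa, S. Osher, J. Xu. Nonlinear inverse scale space methods. Commun. Math. Sci., 2006.

[4] S. Osher, F. Ruan, J. Xiong, Y. Yao, W. Yin. Sparse recovery via differential inclusions. arXiv:1406.7728.

[5] C. Huang, X. Sun, J. Xiong, Y. Yao. Boosting with structural sparsity: a differential inclusion approach. arXiv:1704.04833.

[6] M. Benning, M. Betcke, M. Ehrhardt, C.-B. Schönlieb. Choose your path wisely: gradient descent in a Bregman distance framework. SIAM J. Imaging Sci., 2021.

[7] L. Bungert, T. Roith, D. Tenbrinck, M. Burger. Neural architecture search via Bregman iterations. arXiv:2106.02479.

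[8] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim., 2010.

[9] B. Haeffele, R. Vidal. Global optimality in neural network training. CVPR, 2017.

[10] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.

[11] U. Evci et al. GradMax: growing neural networks using gradient information. ICLR, 2022.

[12] M. Verbockhaven et al. Growing tiny networks: spotting expressivity bottlenecks and fixing them optimally. arXiv:2405.19816.

[13] M. Hashemizadeh, M. Liu, J. Miller, G. Rabusseau. Adaptive learning of tensor network structures. arXiv:2008.05437.

[14] N. Cohen, O. Sharir, A. Shashua. On the expressive power of deep learning: a tensor analysis. COLT, 2016.

[15] S. Holtz, T. Rohwedder, R. Schneider. On manifolds of tensors of fixed TT-rank. Numer. Math., 2012.

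[16] A. Uschmajew, B. Vandereycken. The geometry of algorithms using hierarchical tensors. Linear Algebra Appl., 2013.

[17] N. Razin, A. Maman, N. Cohen. Implicit regularization in hierarchical tensor factorization and deep convolutional neural networks. ICML, 2022.

[18] A. Frandsen, R. Ge. Optimization landscape of Tucker decomposition. Math. Program., 2022.

[19] Z. Qin, M. Wakin, Z. Zhu. Guaranteed nonconvex factorization approach for tensor train recovery. JMLR, 2024.

[20] Z. Furman, S. Wäldchen, Y. Bei, L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057.

[21] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. ICML, 2016.

[22] G. Kempf, L. Ness. The length of vectors in representation spaces. Lecture Notes in Math. 732, 1979.

[23] N. Boumal, V. Voroninski, A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. NeurIPS, 2016.

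[24] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT, 2022.

[25] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Ann. Statist., 2018.

[26] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 2005.

[27] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Math. Program., 2019.

[28] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[29] A. Gu, T. Dao. Mamba: linear-time sequence modeling with selective state spaces. arXiv:2312.00752.
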